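\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OR}{\mathrm{OR}}

\title[The Influence Function as an Ordinary Gradient]{Average Adjusted Association: The Efficient Influence Function as an Ordinary Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The average adjusted association is the mean, over confounders, of the conditional log odds ratio between two binary variables. Jun and Lee (2023) found its efficient influence function in a prospective and a retrospective form, and proved that the two forms agree. We give a short, self-contained proof of their theorem. The parameter is the integral of one explicit function of the four joint densities, and the influence function is the centered gradient of that function. Because the gradient is bounded, dominated convergence gives the pathwise derivative. The proof needs no factorization of the likelihood, no description of the tangent space, and no second-order remainder.
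\end{abstract}

\maketitle

\section{INTRODUCTION}\label{sec:intro}

The odds ratio of a $2\times2$ table is the same whether the table is read by rows or by columns \citep{cornfield1951}. It is also unchanged when all four entries are multiplied by one number. These two properties account for much of its appeal in applications. They also make its efficiency theory very short.

Let $Y$ be a binary outcome, $T$ a binary exposure, and $X$ a vector of confounders, and write $\OR(x)$ for the odds ratio of $Y$ and $T$ given $X=x$. \citet{junlee2023} call $\theta_0:=\Exp\{\log\OR(X)\}$ the \emph{average adjusted association}. Their main result, Theorem 3.1 of their paper, gives the efficient influence function of $\theta_0$ in two forms, on which they build debiased machine learning estimators. Their proof follows \citet{hahn1998}. It splits the likelihood into three factors, describes the corresponding tangent space, differentiates $\theta_0$ factor by factor, and checks the proposed function against each part of the score. A separate comparison of coefficients shows that the two forms are equal.

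In this paper, we leave the likelihood whole. Let $f(x)\in\R^4$ list the joint density of $(Y,T,X)$ at the four values of $(Y,T)$. Since the odds ratio ignores scale,
\[
\theta_0=\int\phi\{f(x)\}\,d\mu(x),\qquad
\phi(v)=(v_{00}+v_{01}+v_{10}+v_{11})\log\frac{v_{11}v_{00}}{v_{10}v_{01}},
\]
where $\mu$ is a dominating measure for $X$. The influence function is then $\nabla\phi\{f(x)\}-\theta_0$, read at the observed cell. Scale invariance also justifies this differentiation: $\nabla\phi$ depends only on the conditional cell probabilities, so it is bounded however the density of $X$ behaves. Finally, $\phi$ treats $Y$ and $T$ alike, which is why the two forms coincide.

\paragraph{Related Literature}

The closest work besides \citet{junlee2023} is \citet{coston2022}, who study $\exp(\theta_0)$ under outcome-dependent and random sampling. They expand averages of logits with explicit second-order remainders, and then obtain pathwise differentiability from a lemma of \citet{kennedy2021}. \citet{ge2026} give conditional expansions of a similar kind for the prospective form. Our argument uses first derivatives only.

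Several general methods are also available. Calculating as if the data were discrete quickly produces a candidate influence function, which then has to be verified \citep{hines2022,kennedy2022}. \citet{luedtke2024} develops a rigorous chain rule for Hilbert-valued building blocks, each with its own differentiability proof. \citet[Lemma 2]{luedtkechung2024} and \citet{chen2026} differentiate along a dense class of scores and extend to all scores by a Lipschitz condition in Hellinger distance. We use a Lipschitz bound too, but it is an inequality in $\R^4$. The same gradient supplies both the formula and the bound, and all scores are treated at once. None of these general results is used below.

The individual ingredients are familiar. Differentiating the integrand is the classical way to treat integral functionals of densities \citep[e.g.,][]{laurent1996,kandasamy2015}, and $\phi$ is what convex analysts call the perspective of the log odds ratio. Linear tilts of a density are a textbook device \citep[Section 25.3]{vandervaart1998}. Signed inverse cell probabilities appear as weights in work on interactions \citep{vansteelandt2008}, and \citet[Section 5.1]{junlee2023} themselves record another symmetric expression for their influence function. Our contribution is the proof that results from viewing $\theta_0$ as an integral functional with a homogeneous integrand.

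\section{AVERAGE ADJUSTED ASSOCIATION}\label{sec:parameter}

We index the four cells by $j=(y,t)\in\{0,1\}^2$, write $J:=(Y,T)$ for the observed cell, and set
\[
p_j(x):=\Pr(J=j\mid X=x),\qquad \sigma_j:=(2y-1)(2t-1).
\]
Then $\log\OR(x)=\sum_j\sigma_j\log p_j(x)$ and $\sum_j\sigma_j=0$. No condition is placed on the dimension or the distribution of $X$.

Let $P$ be the distribution of $(J,X)$, and let $f$ be its density with respect to counting measure times a $\sigma$-finite measure $\mu$. We regard any function of $(j,x)$ as an $\R^4$-valued function of $x$, with products and square roots taken entrywise. For $v\in\R^4$, put $|v|:=\sum_j|v_j|$. Thus $|f(x)|$ is the density of $X$, and $p(x)=f(x)/|f(x)|$ wherever $f(x)\ne0$.

Define
\[
\phi(v):=|v|\sum_j\sigma_j\log v_j\quad\text{for }v\in(0,\infty)^4,\qquad\phi(0):=0.
\]
The signs sum to zero, so $\sum_j\sigma_j\log f_j(x)=\log\OR(x)$. Hence the average adjusted association is
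\begin{equation}\label{eq:integral}
\theta_0=\theta(P):=\int\phi(f)\,d\mu .
\end{equation}
By the product rule, the partial derivatives of $\phi$ are
\begin{equation}\label{eq:gradient}
\partial_j\phi(v)=\log\frac{v_{11}v_{00}}{v_{10}v_{01}}+\sigma_j\frac{|v|}{v_j}.
\end{equation}

\section{EFFICIENT INFLUENCE FUNCTION}\label{sec:eif}

The model is that of \citet{junlee2023}. It consists of all distributions with the following property.

\begin{assumption}\label{ass:A}
For some $\epsilon>0$, each of the four functions $p_j$ takes values in $[\epsilon,1-\epsilon]$ on the support of $X$.
\end{assumption}

The upper bound follows from the lower bounds, so only the latter will need checking.

We recall the standard definitions \citep{newey1990,vandervaart1998}. A \emph{regular submodel} is a family $\{P_\gamma\}$, indexed by real $\gamma$ near zero and with $P_0=P$, that satisfies Assumption~\ref{ass:A} and whose densities $f_\gamma$ obey
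\begin{equation}\label{eq:qmd}
\frac{\sqrt{f_\gamma}-\sqrt f}{\gamma}\longrightarrow\frac12 s\sqrt f\quad\text{in }L_2(\mu;\R^4)\text{ as }\gamma\to0
\end{equation}
for some $s\in L_2(P)$, called the \emph{score}. The measure $\mu$ and the constant $\epsilon$ may depend on the submodel, but not on $\gamma$. Section~\ref{sec:discussion} explains why some such uniformity is unavoidable, and also treats submodels that lack it.

The \emph{tangent space} is the closed linear span of the scores in $L_2(P)$. The \emph{efficient influence function} is the element $F$ of the tangent space such that
\begin{equation}\label{eq:pathwise}
\frac{d}{d\gamma}\theta(P_\gamma)\Big|_{\gamma=0}=\Exp(Fs)
\end{equation}
for every regular submodel. There is at most one such element, since the difference of two would be both in the tangent space and orthogonal to it.

To state the theorem, let $a_t:=\Pr(Y=1\mid T=t,X)$ and $b_y:=\Pr(T=1\mid Y=y,X)$. The prospective and retrospective functions of Jun and Lee are
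\begin{align*}
F_p&:=\log\OR(X)-\theta_0
+\frac{T}{\Pr(T=1\mid X)}\frac{Y-a_1}{a_1(1-a_1)}
-\frac{1-T}{\Pr(T=0\mid X)}\frac{Y-a_0}{a_0(1-a_0)},\\
F_r&:=\log\OR(X)-\theta_0
+\frac{Y}{\Pr(Y=1\mid X)}\frac{T-b_1}{b_1(1-b_1)}
-\frac{1-Y}{\Pr(Y=0\mid X)}\frac{T-b_0}{b_0(1-b_0)}.
\end{align*}

\begin{theorem}[Jun and Lee, Theorem 3.1]\label{thm:main}
Under Assumption~\ref{ass:A}, both $F_p$ and $F_r$ are equal to
\begin{equation}\label{eq:F}
F(J,X):=\log\OR(X)-\theta_0+\frac{\sigma_J}{p_J(X)},
\end{equation}
and $F$ is the efficient influence function of $\theta_0$.
\end{theorem}

Comparing \eqref{eq:F} with \eqref{eq:gradient} shows that
\begin{equation}\label{eq:key}
F(j,x)+\theta_0=\partial_j\phi\{f(x)\}\quad\text{wherever }f(x)\neq0 .
\end{equation}
So \eqref{eq:pathwise} says only that \eqref{eq:integral} may be differentiated under the integral sign. The complete proof is in the appendix.

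The last term of \eqref{eq:F} has conditional mean $\sum_j\sigma_j=0$ given $X$. The efficiency bound is therefore
\[
\Exp(F^2)=\operatorname{Var}\{\log\OR(X)\}+\Exp\Bigl\{\sum_j\frac1{p_j(X)}\Bigr\}.
\]
The second term is the average of the variance formula of \citet{woolf1955} for a single table.

The same gradient explains Neyman orthogonality. Apart from $\theta_0$, the function $F_p$ is determined by the triple $\eta_0:=(a_0,a_1,\Pr(T=1\mid X))$. Let $\tilde F_p(\eta)$ be the result of replacing $\eta_0$, in $\log\OR(X)$ as well as in the other terms, by another triple $\eta$ of functions of $X$ with values in $(0,1)$. Define $\tilde F_r$ in the same way from $(b_0,b_1,\Pr(Y=1\mid X))$.

\begin{theorem}[Jun and Lee, Theorem 3.2]\label{thm:neyman}
Under Assumption~\ref{ass:A}, every such $\eta$ satisfies
\[
\Exp\Bigl[\frac{\partial}{\partial\gamma}\tilde F_p\{\eta_0+\gamma(\eta-\eta_0)\}\Big|_{\gamma=0}\ \Big|\ X\Bigr]=0\quad\text{a.s.}
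\]
The corresponding identity holds for $\tilde F_r$.
\end{theorem}

\section{FURTHER DISCUSSIONS}\label{sec:discussion}

This section concerns the class of submodels and is not needed for the proof of Theorem~\ref{thm:main}. \citet[Lemma A.2]{junlee2023} take it as part of regularity that one may differentiate under the integral sign. For any submodel with that property, \eqref{eq:pathwise} is immediate from \eqref{eq:integral}, \eqref{eq:key} and the chain rule. We instead hold $\epsilon$ fixed along the submodel and prove that the interchange is valid.

Some condition of this kind must be part of any reading of the theorem. To see this, take a smooth $h:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For $|\gamma|<1/2$, let $X$ have density $1+\gamma(2x-1)$ on $(0,1)$, and let $(p_{11},p_{10},p_{01},p_{00})$ be proportional to $(r_\gamma^2,1,1,1)$, where
\[
r_0:=1,\qquad r_\gamma(x):=1-\bigl(1-e^{-1/\gamma^4}\bigr)h(x/\gamma^4)\quad(\gamma\neq0).
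\]
Each $P_\gamma$ satisfies Assumption~\ref{ass:A} with its own constant, and the density is smooth in $\gamma$ at every $x$. The derivative $\partial_\gamma r_\gamma$ is uniformly $O(1/|\gamma|)$ and vanishes for $x\ge2\gamma^4$, so it tends to zero in $L_2$. Hence $\sqrt{f_\gamma}$ is continuously differentiable in $L_2$, and \eqref{eq:qmd} holds with $s=2X-1$. However, the log odds ratio $2\log r_\gamma$ is nowhere positive, and it equals $-2/\gamma^4$ on a set of probability at least $\gamma^4/2$. Thus $\theta(P_\gamma)\le-1$ for all $\gamma\ne0$, whereas $\theta(P_0)=0$.

The next theorem shows that nearly empty cells are the only obstruction. A subscript $\gamma$ marks quantities computed under $P_\gamma$.

\begin{theorem}\label{thm:all}
Let $P$ satisfy Assumption~\ref{ass:A} with constant $\epsilon$. Suppose that \eqref{eq:qmd} holds and that each $P_\gamma$ satisfies Assumption~\ref{ass:A} with a constant that may depend on $\gamma$. Then
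\[
\theta(P_\gamma)-\theta_0=\gamma\,\Exp(Fs)+R_\gamma+o(\gamma),
\]
where
\[
R_\gamma:=\Exp_\gamma\Bigl[\log\OR_\gamma(X)\,\mathbf 1\bigl\{\min_jp_{\gamma,j}(X)<\epsilon/2\bigr\}\Bigr].
\]
In particular, \eqref{eq:pathwise} holds if and only if $R_\gamma=o(\gamma)$.
\end{theorem}

The argument therefore reaches every path in the model that satisfies \eqref{eq:qmd} and along which \eqref{eq:pathwise} is true.

\section{CONCLUSIONS}

The efficient influence function of the average adjusted association is the centered gradient of a function of four variables. The symmetry of that function accounts for the equality of the prospective and retrospective forms. Its homogeneity accounts for pathwise differentiability and for Neyman orthogonality. We have not revisited the large-sample theory of the estimators built on these properties, for which we refer to \citet{junlee2023}.

\appendix

\section{Proofs of Theorems}

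\noindent\textbf{Proof of Theorem~\ref{thm:main}: }
We show that $F_p=F_r=F$, that $F$ is a score, and that $F$ satisfies \eqref{eq:pathwise}.

\subsubsection*{The two forms agree}
For $B\in\{0,1\}$ and $\pi\in(0,1)$, the ratio $(B-\pi)/\{\pi(1-\pi)\}$ equals $1/\pi$ if $B=1$ and $-1/(1-\pi)$ if $B=0$. Hence, on the event $J=j=(y,t)$, the last two terms of $F_p$ together equal
\[
\frac{2t-1}{\Pr(T=t\mid X)}\cdot\frac{2y-1}{\Pr(Y=y\mid T=t,X)}=\frac{\sigma_j}{p_j(X)}.
\]
So $F_p=F$. Exchanging the roles of $Y$ and $T$ gives $F_r=F$.

\subsubsection*{$F$ is a score}
The function $F$ is bounded, and it has mean zero because $\Exp\{\sigma_J/p_J(X)\mid X\}=\sum_j\sigma_j=0$. For $|\gamma|\sup|F|\le1/2$, it follows that $(1+\gamma F)f$ is a density whose conditional cell probabilities are at least $\epsilon/3$. Since $\sqrt{1+\gamma F}=1+\gamma F/2+O(\gamma^2)$ uniformly, this is a regular submodel with score $F$. Hence $F$ lies in the tangent space.

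\subsubsection*{The pathwise derivative}
Take any regular submodel, with constant $\epsilon$ and score $s$. Its densities take values in the cone
\[
C_\epsilon:=\{v\in\R^4: v_j\ge\epsilon|v|\text{ for all }j\}.
\]
By \eqref{eq:gradient}, $|\partial_j\phi|\le M_\epsilon:=2\log(1/\epsilon)+1/\epsilon$ on the convex set $C_\epsilon\setminus\{0\}$. The mean value theorem, with continuity of $\phi$ on $C_\epsilon$ at the origin, gives
\begin{equation}\label{eq:lipschitz}
|\phi(v)-\phi(w)|\le M_\epsilon|v-w|\quad\text{for all }v,w\in C_\epsilon .
\end{equation}
Next, \eqref{eq:qmd} and the Cauchy--Schwarz inequality give
\[
d_\gamma:=\frac{f_\gamma-f}{\gamma}
=\frac{\sqrt{f_\gamma}-\sqrt f}{\gamma}\,\bigl(\sqrt{f_\gamma}+\sqrt f\bigr)
\longrightarrow sf\quad\text{in }L_1(\mu;\R^4).
\]
In particular $\Exp(s)=0$, because $f_\gamma$ and $f$ both have total mass one.

Any sequence of nonzero $\gamma$ tending to zero has a subsequence $\gamma_n$ with $\sum_n\int|d_{\gamma_n}-sf|\,d\mu<\infty$. Along it, $d_{\gamma_n}\to sf$ almost everywhere, and $|d_{\gamma_n}|$ is bounded by the integrable function $|sf|+\sum_m|d_{\gamma_m}-sf|$. By \eqref{eq:integral},
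\[
\frac{\theta(P_{\gamma_n})-\theta_0}{\gamma_n}
=\int\frac{\phi(f+\gamma_nd_{\gamma_n})-\phi(f)}{\gamma_n}\,d\mu .
\]
By \eqref{eq:lipschitz}, the integrand is at most $M_\epsilon|d_{\gamma_n}|$ in absolute value. So it is dominated, and it tends to zero almost everywhere on $\{f=0\}$. Almost everywhere on $\{f\ne0\}$ it tends to $\nabla\phi(f)\cdot(sf)$, since $\phi$ is differentiable at $f(x)$. Dominated convergence and \eqref{eq:key} yield
\[
\frac{\theta(P_{\gamma_n})-\theta_0}{\gamma_n}
\longrightarrow\int_{\{f\neq0\}}\nabla\phi(f)\cdot(sf)\,d\mu
=\Exp\{(F+\theta_0)s\}=\Exp(Fs).
\]
The limit does not depend on the original sequence, which proves \eqref{eq:pathwise}. \qed

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:neyman}: }
Fix $X=x$. For small $|\gamma|$, the triple $\eta_0+\gamma(\eta-\eta_0)$ specifies one margin and two conditional probabilities. It therefore specifies a table $q_\gamma$ of positive cell probabilities, smooth in $\gamma$, with $q_0=p:=p(x)$. Let $\dot q$ be its derivative at zero.

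The first step of the preceding proof applies to any such table. Hence the perturbed function, prospective or retrospective, equals $\partial_J\phi(q_\gamma)-\theta_0$. Its derivative at $\gamma=0$ has conditional mean
\[
\sum_{j,k}p_j\,\partial_k\partial_j\phi(p)\,\dot q_k
=\dot q\cdot\frac{d}{dc}\nabla\phi(cp)\Big|_{c=1}=0,
\]
because $\nabla\phi(cp)$ does not depend on $c>0$, by \eqref{eq:gradient}. \qed

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:all}: }
Let $g_\gamma:=f_\gamma$ where $f_\gamma\in C_{\epsilon/2}$, and $g_\gamma:=0$ elsewhere. Then $\theta(P_\gamma)-R_\gamma=\int\phi(g_\gamma)\,d\mu$. At a point where $f_\gamma\notin C_{\epsilon/2}$, some $j$ has $f_{\gamma,j}<\epsilon|f_\gamma|/2$, and so
\[
|f_\gamma-f|\ge f_j-f_{\gamma,j}\ge\epsilon|f|-\frac\epsilon2\bigl(|f|+|f_\gamma-f|\bigr).
\]
Thus $|g_\gamma-f|\le(1+2/\epsilon)|f_\gamma-f|$ at such points, and trivially at all others. Applying \eqref{eq:lipschitz} on $C_{\epsilon/2}$, we obtain
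\[
\Bigl|\frac{\phi(g_\gamma)-\phi(f)}{\gamma}\Bigr|\le M_{\epsilon/2}\,(1+2/\epsilon)\,|d_\gamma| .
\]
Choose a subsequence $\gamma_n$ as in the proof of Theorem~\ref{thm:main}; that choice used only \eqref{eq:qmd}. Along it, these quotients are dominated and tend to zero almost everywhere on $\{f=0\}$. At almost every other $x$, the vector $f_{\gamma_n}(x)$ tends to $f(x)$, which is an interior point of $C_{\epsilon/2}$. So $g_{\gamma_n}(x)=f_{\gamma_n}(x)$ for large $n$, and the quotient tends to $\nabla\phi(f)\cdot(sf)$. Dominated convergence gives $\{\theta(P_\gamma)-R_\gamma-\theta_0\}/\gamma\to\Exp(Fs)$ as before. \qed

\end{document}
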